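# A direct proof of Ricceri's constrained minimax theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ricceri proved that, if the functions $J(\cdot,y)+\lambda\Phi(\cdot)$ are inf-compact with unique global minima, then, under suitable semicontinuity and concavity conditions and for $r$ in a suitable interval,
$$\sup_Y\inf_SJ=\inf_S\sup_YJ$$
for every closed set $S$ lying between $\Phi^{-1}(r)$ and $\Phi^{-1}(]-\infty,r])$. We give a short proof of this theorem, in full generality, which uses no earlier minimax or multiplier result. We maximize the dual function in $y$ and $\lambda$ at once, and examine the maximum point by means of one elementary lemma on segments.

## 1. Introduction

Recall that a real function $h$ is inf-compact when all the sets $\{h\leq c\}$, $c\in\mathbf R$, are compact, and quasi-concave when all the sets $\{h\geq c\}$ are convex. By a global minimum of $h$ we mean a point at which $h$ attains its infimum.

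This note concerns the main result of [8], restated below as Theorem 2.1. The only proof of it known to us is the original one, which rests on the following result of Ricceri.

**THEOREM 1.A** ([7], Theorems 1.1 and 1.2). - *Let $f$ be a real function on $X\times Y$, where $X$ is a topological space and $Y$ is a convex subset of a Hausdorff real topological vector space. Suppose that every $f(\cdot,y)$ is lower semicontinuous and inf-compact, with exactly one global minimum. Suppose also that the functions $f(x,\cdot)$ are all continuous and quasi-concave, or all concave. Then $\sup_Y\inf_Xf=\inf_X\sup_Yf$.*

The known route has several stages. Theorem 1.A is established for intervals ([5], [6]), and then carried to simplices by induction on the dimension, and from there to convex sets ([7]). The interval case also yields, for each fixed $y$, a Lagrange multiplier for the constraint $\Phi=r$ ([5], Theorem 1 and Remark 1; [7], Theorem 3.1). In [5], this goes through the continuous dependence of the minimum on $\lambda$ and a connectedness argument in a product space. Finally, in [8], the multipliers give the uniqueness of the minimum of each $J(\cdot,y)$ on $S$, and Theorem 1.A is invoked again, on $S\times Y$.

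Our purpose is to replace this whole chain with a single maximization, that of
$$(y,\lambda)\mapsto\inf_{x\in X}\big(J(x,y)+\lambda(\Phi(x)-r)\big).$$
Starting from a maximum point, a variation of $\lambda$ shows that the corresponding minimum $x^*$ satisfies $\Phi(x^*)=r$, and a variation of $y$ gives the required bound on $J(x^*,\cdot)$. Both variations are instances of Lemma 2.1. No induction is needed, and the continuity of the minimum with respect to the parameters is never used.

Theorem 1.A could not be applied directly with $(y,\lambda)$ as second variable, because the Lagrangian need not be quasi-concave in this pair. Lemma 2.1 asks for quasi-concavity only along the segment under consideration. Moreover, it asks for neither compactness nor uniqueness at the starting point of the segment, and so it also handles the extreme values of $\lambda$.

Several ingredients come from earlier work. Perturbing a maximum point of the marginal function along a segment is a classical device for strictly convex-concave functions ([1], Chapter VI, proof of Proposition 2.1). Mosconi [4] obtained a finite-dimensional concave case of Theorem 1.A by studying the superdifferential of the marginal function. Arguments with sub-level sets along a segment go back to Joó [2]; see also Komiya [3]. The Lagrangian, the maximization in $\lambda$, and the use of $\alpha$ and $\beta$ to exclude the endpoints appear in [5], where they come after a minimax equality has been proved. The last step of our proof, through polytopes and their relative interiors, is adapted from [7]. What we add is Lemma 2.1 and its use at a joint maximum point.

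## 2. Results

We keep the notation of [8]. Thus, we are given a topological space $X$, a non-empty set $Y$, two functions $J:X\times Y\to\mathbf R$ and $\Phi:X\to\mathbf R$, and $0\leq a<b\leq+\infty$. For finite $\lambda\geq0$, the global minima of $J(\cdot,y)+\lambda\Phi(\cdot)$ form the set $M_{\lambda,y}$, and $M_{+\infty,y}=\emptyset$. With $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$, put
$$\alpha=\sup_{y\in Y}\max\Big\{\inf_X\Phi,\sup_{M_{b,y}}\Phi\Big\},\qquad \beta=\inf_{y\in Y}\min\Big\{\sup_X\Phi,\inf_{M_{a,y}}\Phi\Big\}.$$

Here is the theorem to be proved.

**THEOREM 2.1** ([8], Theorem 2.1). - *Suppose that:*

$(a)$ *$Y$ is a convex subset of a Hausdorff real topological vector space, and the functions $J(x,\cdot)$, $x\in X$, are all continuous and quasi-concave, or all concave;*

$(a_1)$ *$\alpha<\beta$;*

$(a_2)$ *the function $\Phi$ is lower semicontinuous;*

$(a_3)$ *whenever $y\in Y$ and $\lambda\in\,]a,b[$, $J(\cdot,y)$ is lower semicontinuous, and $J(\cdot,y)+\lambda\Phi(\cdot)$ is inf-compact with exactly one global minimum.*

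*Let $r\in\,]\alpha,\beta[$, and let $S\subseteq X$ be a closed set with $\Phi^{-1}(r)\subseteq S\subseteq\Phi^{-1}(]-\infty,r])$. Then*
$$\sup_Y\inf_SJ=\inf_S\sup_YJ.$$

We shall repeatedly use the fact that a family of closed compact sets with the finite intersection property has a common point. This holds in any topological space.

**LEMMA 2.1.** - *Let $m\in\mathbf R$, and let $f:X\times[0,1]\to\mathbf R$ be continuous and quasi-concave in the second variable, with $f(\cdot,0)\geq m$. Suppose that, for every $t\in\,]0,1]$, the function $f(\cdot,t)$ is lower semicontinuous and inf-compact, with exactly one global minimum $x_t$, and that $f(x_t,t)\leq m$.*

*Then there is $u\in X$ such that $f(u,1)\leq m=f(u,0)$.*

PROOF. Put $K_t=\{x\in X:f(x,t)\leq m\}$ for $t\in[0,1]$. We must show that $K_0$ meets $K_1$. First, we check that, for every $\tau\in[0,1]$,
$$K_\tau\cap K_1=\emptyset\quad\Longrightarrow\quad x_t\in K_\tau\ \text{ for some }t\in\,]\tau,1].\tag{2.1}$$
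Let $K_\tau\cap K_1=\emptyset$. Then $\tau<1$, since $x_1\in K_1$. If the conclusion fails, then $f(x_t,\tau)>m\geq f(x_t,t)$ for all $t\in\,]\tau,1]$, and quasi-concavity forces $x_t\in K_s$ for all $s\in[t,1]$. Hence the closed compact sets $K_s$, $s\in\,]\tau,1]$, have the finite intersection property, and so a common point. This point lies in $K_1$ and, by continuity in $s$, in $K_\tau$. This contradiction proves (2.1).

Now suppose that $K_0\cap K_1=\emptyset$. By (2.1), there is $t_0>0$ such that $u:=x_{t_0}$ lies in $K_0$. Then $f(u,0)=m<f(u,1)$, and so $f(u,\cdot)\geq m$ by quasi-concavity. The set
$$\{t\in[0,1]: f(u,t)\leq f(x,t)\ \text{ for all }x\in X\}$$
is closed and contains $t_0$. Let $\tau>0$ be its largest element. Since $u$ is the only global minimum of $f(\cdot,\tau)$ and $f(u,\tau)\geq m$, we have $K_\tau\subseteq\{u\}$. Thus $K_\tau\cap K_1=\emptyset$, and (2.1) gives $x_t=u$ for some $t>\tau$, against the choice of $\tau$. $\triangle$

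PROOF OF THEOREM 2.1. Put $c=\sup_Y\inf_SJ$. The inequality $c\leq\inf_S\sup_YJ$ always holds. So we may assume $c<+\infty$, and it suffices to find a point common to the sets
$$C_y=\{x\in S:J(x,y)\leq c\},\qquad y\in Y.$$
Each $C_y$ is closed. It is also compact since, for any $\lambda\in\,]a,b[$, it is contained in $\{x\in X:J(x,y)+\lambda\Phi(x)\leq c+\lambda r\}$.

Let $P\subseteq Y$ be a non-empty compact convex set such that the restriction of every $J(x,\cdot)$ to $P$ is continuous. In the first three steps we prove that
$$\bigcap_{y\in P}C_y\neq\emptyset.\tag{2.2}$$

*Step 1: the maximization.* For $x\in X$, $y\in P$ and $\lambda\in[a,b]\cap\mathbf R$, put
$$L(x,y,\lambda)=J(x,y)+\lambda(\Phi(x)-r),\qquad G(y,\lambda)=\inf_{x\in X}L(x,y,\lambda).$$
If $\lambda\in\,]a,b[$, then $L(\cdot,y,\lambda)$ is lower semicontinuous and inf-compact, with exactly one global minimum; in particular, $G(y,\lambda)$ is finite. As an infimum of continuous functions, $G$ is upper semicontinuous, with values in $[-\infty,+\infty[$. If $b=+\infty$, use $r>\inf_X\Phi$ to pick $v\in X$ with $\Phi(v)<r$. Then
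$$\sup_{y\in P}G(y,\lambda)\leq\max_{y\in P}J(v,y)+\lambda(\Phi(v)-r)\to-\infty\quad\text{as }\lambda\to+\infty.$$
So, whether $b$ is finite or not, $G$ attains a finite maximum $m$ at some point $(y^*,\lambda^*)\in P\times([a,b]\cap\mathbf R)$. Note that $L(\cdot,y^*,\lambda^*)\geq m$, with equality exactly on $M_{\lambda^*,y^*}$.

*Step 2: varying $\lambda$.* Let $\mu\in\,]a,b[$. The function
$$f(x,t)=L\big(x,y^*,(1-t)\lambda^*+t\mu\big)$$
satisfies the hypotheses of Lemma 2.1, because it is affine in $t$, the last argument lies in $]a,b[$ for $t\in\,]0,1]$, and $G\leq m$. We obtain $u\in M_{\lambda^*,y^*}$ with $f(u,1)\leq f(u,0)$, that is,
$$(\mu-\lambda^*)(\Phi(u)-r)\leq0.\tag{2.3}$$
If $\lambda^*=a$, this gives $\beta\leq\Phi(u)\leq r$. If $\lambda^*=b$, it gives $r\leq\Phi(u)\leq\alpha$. Both contradict the choice of $r$. Hence $\lambda^*\in\,]a,b[$, and $M_{\lambda^*,y^*}$ consists of a single point $x^*$. So (2.3) holds with $u=x^*$ for values of $\mu$ on both sides of $\lambda^*$. Therefore $\Phi(x^*)=r$, and $x^*\in S$.

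*Step 3: varying $y$.* Let $y\in P$. Since $\lambda^*\in\,]a,b[$ and $G\leq m$, Lemma 2.1 also applies to
$$f(x,t)=L\big(x,(1-t)y^*+ty,\lambda^*\big),$$
which is continuous and quasi-concave in $t$. The point it provides lies in $M_{\lambda^*,y^*}$, and so is $x^*$. Recalling that $\Phi(x^*)=r$ and that $\Phi\leq r$ on $S$, we get
$$J(x^*,y)=L(x^*,y,\lambda^*)\leq m\leq\inf_{x\in S}L(x,y^*,\lambda^*)\leq\inf_{x\in S}J(x,y^*)\leq c.$$
Thus $x^*\in C_y$ for all $y\in P$, which proves (2.2).

*Step 4: conclusion.* By compactness, it remains to show that $\bigcap_{y\in F}C_y\neq\emptyset$ for every non-empty finite set $F\subseteq Y$. Let $Q$ be the convex hull of $F$. If the functions $J(x,\cdot)$ are continuous, take $P=Q$ in (2.2).

Otherwise they are concave, and hence their restrictions to the relative interior of the finite-dimensional convex set $Q$ are continuous ([9], Theorem 10.1). Fix $z$ in this relative interior. The compact convex sets $P_\varepsilon=(1-\varepsilon)Q+\varepsilon z$, $0<\varepsilon<1$, lie in it too, and they grow as $\varepsilon$ decreases. By (2.2), the nested closed compact sets $\bigcap_{y\in P_\varepsilon}C_y$ are non-empty, so they have a common point $x\in S$. For $y\in F$, concavity yields
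$$(1-\varepsilon)J(x,y)+\varepsilon J(x,z)\leq J\big(x,(1-\varepsilon)y+\varepsilon z\big)\leq c.$$
Letting $\varepsilon\to0$, we find that $x\in C_y$ for all $y\in F$. $\triangle$

REMARK 2.1. - The two results on which [8] relies come out of the same argument. Steps 1 and 2, with $P=\{y\}$, produce $\lambda^*\in\,]a,b[$ such that the global minimum of $J(\cdot,y)+\lambda^*\Phi(\cdot)$ lies in $\Phi^{-1}(r)$. This is the multiplier statement taken there from [5]. On the other hand, if we delete $\Phi$, $\lambda$ and Step 2, take $S=X$, and let $x^*$ be the global minimum of $J(\cdot,y^*)$, what remains is a proof of Theorem 1.A.

REMARK 2.2. - The topology of $X$ was used only through the closedness and compactness of the sets $K_t$ ($t>0$) and $C_y$. Consequently, the proof also covers the sequential variant in Remark 2.1 of [8]. There, $X$ is Hausdorff, its sequentially compact subsets are compact, and lower semicontinuity, inf-compactness and the closedness of $S$ are understood sequentially. In that setting, the sets in question are sequentially compact, hence compact, and hence closed.
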